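# A Strongly Polynomial De-singularity Newton Approach for the Extended Weber Location Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended Weber location problem minimizes a weighted sum of $q$-th powers of the distances to $m$ points in $\mathbb R^d$, with $1\le q<2$. De-singularity methods repair an iterate that lands on a data point, but their speed still depends on how close the instance is to being singular or collinear. We remove this dependence. In $O(md\log m)$ real operations, a deterministic algorithm either identifies the minimum point $M$ as a data point, or returns a start from which the undamped Newton iterates satisfy $\|y_n-M\|\le 2^{-2^n}\rho$ for every $n\ge0$. Here $\rho$ is the distance from $M$ to the nearest data point, and the constant in the operation count is absolute. In fixed dimension, error $\varepsilon\rho$ therefore costs $O(m\log m+m\log\log(1/\varepsilon))$ operations. For the geometric median, we prove that this dependence on $\varepsilon$ is optimal. We also show that the initialization, which uses square roots and a bounded number of cube roots, is impossible with square roots alone.

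## 1 Introduction

Let $x_1,\dots,x_m\in\mathbb R^d$ be distinct points that do not lie on one line, and let $\xi_1,\dots,\xi_m>0$. For $1\le q<2$, the extended Weber location problem asks for the unique minimum point $M$ of

$$f(y)=\frac1q\sum_{i=1}^m\xi_i\|y-x_i\|^q. \tag{1}$$

The case $q=1$ is the weighted geometric median, or Fermat–Weber point. We write $\rho=\min_i\|M-x_i\|$ and denote closed balls by $B(c,R)$.

### 1.1 The Near-Singularity Problem

The Weiszfeld iteration replaces $y$ by the average of the data with weights $\xi_i\|y-x_i\|^{q-2}$, so it is undefined at the data points. Lai et al. [2024] handle a data point $x_k$ through its de-singularity subgradient

$$g_k=\sum_{i\ne k}\xi_i\|x_k-x_i\|^{q-2}(x_k-x_i).$$

They characterize a singular minimum by

$$x_k=M\iff\begin{cases}\|g_k\|\le\xi_k,&q=1,\\ g_k=0,&1<q<2.\end{cases} \tag{2}$$

They also prove convergence from every start, which is superlinear when $q>1$ and $\rho=0$.

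When $\rho$ is positive but tiny, convergence can be arbitrarily slow even though no iterate hits a data point. Take $q=1$ and the four points

$$(0,\pm s)\ \text{with weight }1,\qquad(3,\pm4)\ \text{with weight }5/3. \tag{3}$$

As $s\to0$, we have $\rho=\Theta(s^{2/3})$ (Supplementary B.9). The local contraction factor of the Weiszfeld iteration is then $1-\Theta(s^{2/3})$.

### 1.2 The Significance and Difficulty of This Problem

The geometric median has no formula in radicals [Bajaj, 1988]. A standard substitute for an exact solution is an *approximate zero* [Smale, 1986], a point from which Newton's method converges quadratically from its first step. We ask whether such a point can be found in a number of operations that depends polynomially on $m$ and $d$ and on nothing else.

There are three obstacles. For nearly collinear data, a small cost gap says little about the position of $M$. The data may form nested clusters at unrelated scales. Finally, as in (3), $\rho$ need not be comparable to any distance between data points, so bisection on $\rho$, or even on $\log\rho$, takes unboundedly many steps.

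### 1.3 Our Results

An *operation* is an exact real addition, subtraction, multiplication, division or comparison, or a power $t^\alpha$ with

$$\alpha\in\Big\{\tfrac12,\ q,\ \tfrac1{q-1},\ \tfrac1{2-q},\ \tfrac1{3-q},\ \tfrac1{4-q}\Big\}.$$

For $q=1$ the third exponent is omitted, so only square and cube roots occur. We use "strongly polynomial" in this arithmetic sense and make no claim about bit complexity. All constants in the upper bounds are absolute, and in particular independent of $q$.

**Theorem 1 (Main Theorem).** *There is a deterministic algorithm that performs $O(md\log m)$ operations and does the following.*

1. *If $M$ is a data point, it recognizes this and returns $M$.*
2. *Otherwise, it returns a point $y_0$ whose Newton iterates $y_{n+1}=y_n-\nabla^2f(y_n)^{-1}\nabla f(y_n)$ are well defined and satisfy*
$$\|y_n-M\|\le2^{-2^n}\rho\qquad\text{for all }n\ge0.$$

**Corollary 2.** *For $0<\varepsilon<1/100$, a point $y$ with $\|y-M\|\le\varepsilon\rho$ and $f(y)\le(1+\varepsilon^2)f(M)$ can be computed deterministically in*

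$$O\left(md\left[\log m+\min\left\{\min(m,d)\log\log\frac1\varepsilon,\ \frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right\}\right]\right)$$

*operations.*

These results advance earlier work in three respects.

1. The dependence on accuracy is doubly logarithmic, while the dependence on $m$ and $d$ stays polynomial. The earlier polynomial-time bounds known to us are at least linear in $\log(1/\varepsilon)$.
2. The guarantee concerns the point $M$ itself and involves no condition number. Every distance $\|M-x_i\|$ is obtained with relative error $\varepsilon$.
3. Whether the minimum is singular is decided exactly in $O(md\log m)$ operations. Applying (2) at every data point takes $\Theta(m^2d)$.

Section 4 gives two lower bounds that complement these results.

## 2 Related Works on the Weber Location Problem

### 2.1 Weiszfeld Algorithms

The iteration of Weiszfeld [1937] was analyzed globally by Kuhn [1973] and locally by Katz [1974]. Vardi and Zhang [2000] treat singular iterates for $q=1$. Lai et al. [2024; 2025] treat $q$-th powers and $\ell_p$ norms.

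Beck and Sabach [2015] prove a sublinear rate and develop an exact smoothing of the singular terms. We use the standard majorization and monotonicity inequalities presented in their paper. For $q=1$, the truncated iteration below is the smoothed Weiszfeld iteration of Pillutla et al. [2022].

### 2.2 Newton Algorithms

Overton [1983], Li [1998], and Görner and Kanzow [2016] give Newton-type methods with fast local convergence. These results do not provide an instance-independent bound on the work needed to reach the fast regime. Our local analysis measures errors in the Hessian norm, as in the theory of self-concordance [Nesterov and Nemirovskii, 1994].

### 2.3 Complexity Bounds

For $q=1$, Chandrasekaran and Tamir [1990] use the ellipsoid method, and Xue and Ye [1997] use an interior point method. Both bounds are polynomial in $m$, $d$ and $\log(1/\varepsilon)$. The former paper also obtains fast asymptotic convergence from quantifier elimination, without a polynomial bound for that scheme.

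The best published high-accuracy bound in general dimension that we know is $O(md\log^3(1/\varepsilon))$, for a randomized $(1+\varepsilon)$-approximation of the cost [Cohen et al., 2016]. That work exploits the fact that the Hessian has at most one small eigenvalue, which also underlies our Lemma 5. Minsker and Strawn [2023] convert cost errors into distance errors, with constants that depend on the data.

## 3 $q$-th Power Weiszfeld–Newton Algorithm

We construct the algorithm, called $q$PWNA, in five steps:

1. Truncate the singular weights and bound the displacement of the minimum.
2. Use truncated Weiszfeld steps to locate $M$ at any prescribed scale.
3. Find a data point that is approximately nearest to $M$.
4. Estimate its distance to $M$ by closed formulas.
5. Enter the region of quadratic convergence.

### 3.1 Truncation of the Singularities

**Definition 3.** For $\mu\ge0$, let

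$$s_i(y)=\max\{\|y-x_i\|,\mu\},\qquad w_i(y)=\xi_is_i(y)^{q-2},\qquad W(y)=\sum_iw_i(y),$$

and let $T_\mu(y)=\sum_iw_i(y)x_i/W(y)$. When $\mu=0$, these formulas are used only away from the data, and we put $f_0=f$. When $\mu>0$, define $f_\mu$ by replacing the $i$-th term of (1), inside $B(x_i,\mu)$, with

$$\xi_i\Big(\tfrac12\mu^{q-2}\|y-x_i\|^2+\big(\tfrac1q-\tfrac12\big)\mu^q\Big).$$

Then $\nabla f_\mu(y)=W(y)(y-T_\mu(y))$. Let $M_\mu$ be the minimum point of $f_\mu$. However flat $f$ is, truncation moves its minimum only slightly.

**Lemma 4.** *For every $\mu>0$, $\|M_\mu-M\|\le2\mu$.*

See Supplementary B.2 for the proof.

### 3.2 Locating the Minimum at a Given Scale

For $\mu>0$ and a point $y=y_0$, define

$$y_{j+1}=T_\mu(y_j),\qquad\Delta_j=y_{j+1}-y_j,\qquad u_j=\Delta_j/\|\Delta_j\|\qquad(j=0,1,2), \tag{4}$$

with $u_j=0$ if $\Delta_j=0$. If the iteration stalls away from the minimum, one of its next two steps points almost exactly at the minimum.

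**Lemma 5.** *Let $0<\tau\le10^{-6}$. Suppose that $\|\Delta_0\|\le\tau\mu$ and $\|y-M_\mu\|\ge\mu$, and let $e$ be the unit vector from $y$ towards $M_\mu$. Then $\langle u_j,e\rangle\ge-6\tau$ for both $j=1,2$, and $\|u_j-e\|\le40\sqrt\tau$ for at least one of them.*

See Supplementary B.3 for the proof. We can therefore replace a stalled step by a jump on the scale of $\mu$:

$$\Phi_\mu(y)=\begin{cases}y+\Delta_0/2&\text{if }\|\Delta_0\|>10^{-6}\mu\quad\text{(half step)},\\ y+\mu(u_1+u_2)/8&\text{otherwise}\quad\text{(jump)}.\end{cases}$$

The procedure $\mathrm{Probe}(c,R)$ sets $\mu=R/400$ and applies $\Phi_\mu$ a fixed number $n_0$ of times, starting at $c$. It returns FAR if an iterate leaves $B(c,3R)$. Otherwise it returns the last iterate.

**Theorem 6.** *For a suitable absolute constant $n_0$, the following holds for all $c$ and $R>0$. $\mathrm{Probe}(c,R)$ takes $O(md)$ operations. If it returns FAR, then $\|M-c\|>R$. If it returns a point $y$, then $\|y-M\|\le R/100$.*

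See Supplementary B.4 for the proof.

### 3.3 Identification of a Singular Minimum

One probe suffices to discard a constant fraction of the candidates for the data point nearest to $M$. This search is modelled on reductions from nearest-neighbor search to ball queries [Har-Peled et al., 2012].

**Lemma 7.** *An index $k$ with $\|x_k-M\|\le m^4\rho$ can be found in $O(md\log m)$ operations.*

See Supplementary B.5 for the proof. If $\rho=0$, then $x_k=M$. A single application of (2) therefore decides whether the minimum is singular.

### 3.4 Distance from the Singular Point to the Minimum

Suppose $\rho>0$, and let $r=\|M-x_k\|$. Binary search with probes places $r$ between two consecutive distances from $x_k$ to the data. Their ratio can be arbitrarily large, and the smaller distance can be zero. The next lemma handles such a gap in a bounded number of passes over the data.

**Lemma 8.** *There is an absolute constant $\Lambda$ with the following property. Suppose $a<r\le b$, where $a$ and $b$ are consecutive values in $\{\|x_i-x_k\|:1\le i\le m\}$. Given $k,a,b$, one can compute in $O(md)$ operations a list of $O(1)$ positive numbers, at least one of which lies in $[r/\Lambda,\Lambda r]$.*

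The proof, in Supplementary B.6, constructs a line on which the minimum of $f$ is close to $M$. Along that line, the second derivative is comparable to a sum of three monomials. When $a=0$, one of the lines tried is the de-singularity line $x_k+\mathbb Rg_k$ of Lai et al. [2024].

### 3.5 Rate of Convergence

The usual Newton–Kantorovich radius deteriorates with the condition number of the Hessian. One preliminary Weiszfeld step removes this dependence.

**Theorem 9.** *Suppose $\rho>0$ and $\|y-M\|\le\rho/500$. Put $\varepsilon_n=2^{-2^n}/50$. The Newton iterates from $y_0=T_0(y)$ are well defined and satisfy $\|y_n-M\|\le\varepsilon_n\rho$. This remains true if the step at $y_n$ is computed with relative error at most $\varepsilon_n$ in the norm induced by $\nabla^2f(y_n)$.*

See Supplementary B.7 for the proof. Supplementary A states the whole algorithm, and Supplementary B.8 derives Theorem 1 and Corollary 2.

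## 4 Lower Bounds

**Theorem 10.** *Let $q=1$ and $d=2$.*

1. *There is a five-point instance on which reaching $\|y-M\|\le\varepsilon\rho$ takes $\Omega(\log\log(1/\varepsilon))$ operations. This holds for every algorithm that uses finitely many rational constants, arithmetic, comparisons and roots of bounded order.*
2. *No deterministic algorithm using a bounded number of arithmetic operations, comparisons and square roots returns a point within $\rho/2$ of $M$ on all the instances (3).*

See Supplementary B.9 for the proof. Part 1 shows that the doubly logarithmic dependence in Corollary 2 is optimal. Part 2 shows that Theorem 1 becomes false if cube roots are removed from the model.

## 5 Conclusions and Future Works

For all $1\le q<2$, the extended Weber location problem can be brought into the quadratic regime of Newton's method in $O(md\log m)$ operations. The bound is unaffected by nearby singularities, near-collinearity or unbalanced weights. This is a complexity result: the constants obtained from our proofs are very large, and we report no experiments.

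Three directions remain. The first is to decide whether the factor $\log m$ is necessary. The second is to find a version with practical constants and analyze it in finite precision. The third is to treat $\ell_p$ norms, where the singular set is no longer finite.

# Supplementary Material

## A Solving Algorithm

We call $\mathrm{Probe}(x_k,R)$ a *hit* if it returns a point $y$ with $\|y-x_k\|\ge R/3$. With $r=\|M-x_k\|$, Theorem 6 gives four implications.

- FAR implies $r>R$.
- A returned point that is not a hit implies $r<R$.
- A hit implies $\|y-M\|\le R/100\le r$.
- Every $R\in[r,2r]$ produces a hit.

**Algorithm 1 ($q$PWNA).**

1. Find $k$ by Lemma 7. If the test (2) holds, return $x_k$.
2. Sort the distances $\|x_i-x_k\|$ and run a binary search on them with $\mathrm{Probe}(x_k,\cdot)$. At a hit, go to Step 4. Otherwise obtain consecutive distances $a<r\le b$.
3. For each $t$ in the list of Lemma 8 and each integer $j$ with $|j|\le\lceil\log_2\Lambda\rceil+1$, run $\mathrm{Probe}(x_k,2^jt)$. Stop at the first hit.
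4. Let $y$ be the output of the hit and $R$ its radius. Set $R\leftarrow R/100$.
5. While $501R>\min_i\|y-x_i\|$, set $y\leftarrow\mathrm{Probe}(y,R)$ and then $R\leftarrow R/100$.
6. Return $y_0=T_0(y)$.

## B Proofs

### B.1 Basic Estimates

Let $\mu\ge0$. If $\mu=0$, assume that $y$ is not a data point.

The function $s_i$ is 1-Lipschitz, and $|(1+t)^{q-2}-1|\le2|t|$ for $|t|\le1/2$. Hence

$$|w_i(z)-w_i(y)|\le2w_i(y)\frac{\|z-y\|}{s_i(y)}\qquad\text{if }\|z-y\|\le s_i(y)/2. \tag{5}$$

The $i$-th term of $f_\mu$ is a concave function of $\|y-x_i\|^2$ with derivative $w_i(y)/2$. Hence

$$f_\mu(z)\le f_\mu(y)+\langle\nabla f_\mu(y),z-y\rangle+\tfrac12W(y)\|z-y\|^2. \tag{6}$$

For a line $\ell$, put $h_i(\ell)=\operatorname{dist}(x_i,\ell)$ and

$$K(y,\ell)=\sum_iw_i(y)\frac{h_i(\ell)^2}{s_i(y)^2}.$$

Non-collinearity gives $K(y,\ell)>0$.

Parametrize $\ell$ by arc length. The second derivative of the $i$-th term along $\ell$ is $w_i\big(q-1+(2-q)h_i^2/s_i^2\big)$ outside $B(x_i,\mu)$, and $w_i$ in its interior. Since $h_i\le s_i$ on $\ell$,

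$$(f_\mu|_\ell)''(y)\ge K(y,\ell) \tag{7}$$

almost everywhere. For $\mu=0$ it holds at every point of $\ell$ other than the data points. The first derivative is locally Lipschitz (away from the data if $\mu=0$), so (7) can be integrated.

Every term, truncated or not, is convex, and is strictly convex on lines that miss $x_i$. The sum is therefore strictly convex, whichever subset of its terms is truncated.

We also use $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$ for nonzero $v,v'$.

### B.2 Proof of Lemma 4

Suppose $\|M_\mu-M\|>2\mu$. Form a function $G$ by leaving the $i$-th term untruncated if $\|M-x_i\|\le\mu$, and truncating it otherwise. Then $G=f$ near $M$.

For every untruncated term, $\|M_\mu-x_i\|>\mu$. Hence $G=f_\mu$ near $M_\mu$. The strictly convex function $G$ thus has two distinct local minimum points, a contradiction. ∎

### B.3 Proof of Lemma 5

Rescale so that $\mu=1$, and write $N=M_\mu$. For $j=1,2$ we have $\sum_iw_i(y_{j-1})(x_i-y_j)=0$, so

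$$\Delta_j=\frac1{W(y_j)}\sum_i\big(w_i(y_j)-w_i(y_{j-1})\big)(x_i-y_j). \tag{8}$$

Applying (5) at $y_j$ gives $\|\Delta_j\|\le2\|\Delta_{j-1}\|$. Hence $\|y_j-y_0\|\le3\tau$ and $\|N-y_j\|\ge1/2$.

Let $e_j$ be the unit vector from $y_j$ towards $N$, so that $\|e_j-e\|\le6\tau$. Let $\ell_j$ be the line through $y_j$ and $N$, and put

$$\kappa_j=\big(K(y_j,\ell_j)/W(y_j)\big)^{1/2}>0.$$

Write $\Delta_j^\perp$ for the component of $\Delta_j$ orthogonal to $e_j$. Projecting (8), and using (5) and Cauchy–Schwarz, gives

$$\|\Delta_j^\perp\|\le2\|\Delta_{j-1}\|\kappa_j. \tag{9}$$

The function $t\mapsto f_\mu(y_j+te_j)$ has derivative $-W(y_j)\langle\Delta_j,e_j\rangle$ at $0$ and a nonpositive derivative at $1/2$. On $[0,1/2]$, each $s_i$ grows by a factor of at most $3/2$. Integrating (7) gives

$$\langle\Delta_j,e_j\rangle\ge\tfrac12\big(\tfrac23\big)^3\kappa_j^2\ge\kappa_j^2/7. \tag{10}$$

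Thus $u_j$ makes an acute angle with $e_j$, and $\langle u_j,e\rangle\ge-6\tau$.

*Case 1: $\|\Delta_1\|\ge\sqrt\tau\,\kappa_1$.* By (9), $\|\Delta_1^\perp\|\le2\tau\kappa_1\le2\sqrt\tau\|\Delta_1\|$.

*Case 2: $\delta:=\|\Delta_1\|<\sqrt\tau\,\kappa_1$.* We have $\|e_1-e_2\|\le4\delta$, and therefore

$$h_i(\ell_1)\le h_i(\ell_2)+\delta+4\delta\|x_i-y_2\|\le h_i(\ell_2)+5\delta s_i(y_2).$$

Between $y_1$ and $y_2$, the coefficients $w_i/(s_i^2W)$ change by a factor of at most $(1+\delta)^4$. Minkowski's inequality gives $\kappa_1\le(1+\delta)^2(\kappa_2+5\delta)$. Since $\delta\le2\tau$ and $\delta<\kappa_1/1000$, it follows that $\kappa_1\le2\kappa_2$. Now (9) and (10) give

$$\|\Delta_2^\perp\|\le2\delta\kappa_2\le4\sqrt\tau\,\kappa_2^2\le28\sqrt\tau\,\|\Delta_2\|.$$

In either case, for some $j$ the acute angle between $u_j$ and $e_j$ has sine at most $28\sqrt\tau$. For this $j$,

$$\|u_j-e\|\le28\sqrt{2\tau}+6\tau\le40\sqrt\tau.\qquad∎$$

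### B.4 Proof of Theorem 6

Write $N=M_\mu$ and $\tau=10^{-6}$.

*Half steps.* By convexity, and by (6) with $z=T_\mu(y)$,

$$W(y)\langle\Delta_0,N-y\rangle\ge f_\mu(y)-f_\mu(N)\ge\tfrac12W(y)\|\Delta_0\|^2.$$

Expanding $\|y+\Delta_0/2-N\|^2$ shows that a half step does not increase the distance to $N$. By (6), it lowers $f_\mu$ by at least $\frac38W(y)\tau^2\mu^2$.

*Jumps.* A jump has length at most $\mu/4$. If $D=\|y-N\|\ge\mu$, Lemma 5 gives $\langle u_1+u_2,e\rangle\ge0.95$. The new squared distance to $N$ is then at most

$$D^2-0.2375\,D\mu+\mu^2/16\le(D-\mu/12)^2.$$

For both kinds of step we conclude that

$$\|\Phi_\mu(y)-N\|\le\max\{\|y-N\|,\ 5\mu/4\}. \tag{11}$$

*The answer FAR is correct.* If $\|M-c\|\le R$, then $\|N-c\|\le R+2\mu$ by Lemma 4. By (11), every iterate lies within $2R+4\mu<3R$ of $c$.

*A returned point is correct.* Suppose that all iterates stay in $B(c,3R)$, whose radius is $1200\mu$. On this ball each $s_i$, and hence $W$, varies by a factor of at most $2401$.

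Consider a run of consecutive half steps starting at $y$. Its first step stays in the ball, so $\|\nabla f_\mu(y)\|\le4800\,\mu W(y)$. By convexity, the whole run lowers $f_\mu$ by at most $4800\cdot2400\,\mu^2W(y)$. Each of its steps lowers $f_\mu$ by at least $\frac38\tau^2\mu^2W(y)/2401$. The length of the run is therefore at most an absolute integer $L$.

Take $n_0=14401(L+1)$. Then at least $14401$ jumps occur. If every iterate were at distance at least $\mu$ from $N$, the distance to $N$ would fall by more than $1200\mu$ in total. This is impossible, because the last iterate is within $1200\mu$ of $c$.

So some iterate is within $\mu$ of $N$. By (11) and Lemma 4, the last iterate is within $5\mu/4+2\mu<R/100$ of $M$. Each application of $\Phi_\mu$ costs $O(md)$ operations. ∎

### B.5 Proof of Lemma 7

Maintain a candidate set $S$, initially all the data. Probes always use the full function $f$.

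Suppose $n=|S|\ge2$. Let $c$ be a coordinatewise median of $S$, and let $R>0$ be the least radius for which $B(c,R)$ contains more than $3n/4$ candidates. Both can be found in $O(nd)$ operations by linear-time selection [Blum et al., 1973].

We claim that if a ball $B(z,t)$ contains more than $3n/4$ candidates, then $R\le3t$. For each coordinate $j$, at least $n/4$ candidates $x$ in this ball satisfy $|x^{(j)}-z^{(j)}|\ge|c^{(j)}-z^{(j)}|$. Summing squares over the candidates in the ball gives $nt^2\ge\frac n4\|c-z\|^2$. Hence $B(z,t)\subseteq B(c,3t)$, which proves the claim.

Now run $\mathrm{Probe}(c,2R)$.

*If it returns FAR*, the distances from $M$ to the candidates in $B(c,R)$ agree within a factor of 3. Keep one of these candidates and delete the rest of them. At most $\lceil n/4\rceil\le3n/4$ candidates remain.

*If it returns $y$*, then $\|y-M\|\le R/50$. Keep only the candidates in $B(y,R/4)$, together with a candidate $x'$ nearest to $y$. By the claim, at most $\max\{1,3n/4\}=3n/4$ candidates remain. A deleted candidate $x$ has $\|x-M\|\ge R/4-R/50>R/25$, so

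$$\|x'-M\|\le\|x-M\|+R/25\le2\|x-M\|.$$

Each round multiplies $\operatorname{dist}(M,S)$ by at most 3. After at most $\log_{4/3}m$ rounds a single point remains, and $3^{\log_{4/3}m}\le m^4$. ∎

### B.6 Proof of Lemma 8

Translate so that $x_k=0$ and $\|M\|=r$. Let $\gamma\le10^{-12}$ be a small positive absolute constant, fixed in Step 2. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute and independent of $\gamma$.

The construction involves a bounded number of alternatives. The algorithm tries all of them and discards results that are undefined or nonpositive, so it need not know which alternative applies.

Split the indices into $I=\{i:\|x_i\|\le a\}$ and $J=\{i:\|x_i\|\ge b\}$. Define

$$\Xi=\sum_I\xi_i,\qquad p_I=\frac1\Xi\sum_I\xi_ix_i,$$

$$\omega_i=\xi_i\|x_i\|^{q-2}\ \ (i\in J),\qquad\Omega=\sum_J\omega_i,\qquad p_J=\frac1\Omega\sum_J\omega_ix_i.$$

Put $a$, $b$ and $\|p_J\|$ on the list. If one of them lies in $[\gamma r,r/\gamma]$, we are done. Otherwise $a<\gamma r$, $b>r/\gamma$, and either

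$$\text{(A)}\ \ \|p_J\|>r/\gamma\qquad\text{or}\qquad\text{(B)}\ \ \|p_J\|<\gamma r.$$

For the analysis, let $r_i=\|M-x_i\|\ge3r/4$ and $w_i=\xi_ir_i^{q-2}$. Let $W_I$, $W_J$ and $W$ be the sums of $w_i$ over $I$, over $J$ and over all indices. Optimality gives $WM=\sum_iw_ix_i$.

For $i\in I$, we have $r_i\asymp r$ and $|w_i-\xi_ir^{q-2}|\lesssim\gamma w_i$. For $i\in J$, we have $r_i\asymp\|x_i\|$, and Taylor's formula gives

$$w_i=\omega_i\left(1+(2-q)\frac{\langle x_i,M\rangle}{\|x_i\|^2}+O\Big(\frac{r^2}{\|x_i\|^2}\Big)\right). \tag{12}$$

In particular $W_J\asymp\Omega$, and $|w_i-\omega_i|\lesssim w_ir/r_i$ on $J$.

**Step 1: construction of a line.** We compute a line $\ell$ and a point $o\in\ell$ such that $\sigma:=\max\{a,\|o\|\}\le\gamma r$. We also exhibit numbers $z_i$, used only in the analysis, for which

$$\sum_iz_i(x_i-o)\ \text{is zero or parallel to }\ell,\qquad E:=\sum_i\frac{(w_i-z_i)^2r_i^2}{w_i}\lesssim\sqrt\gamma\,Wr^2. \tag{13}$$

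*Case (A).* The identity

$$\Omega p_J=WM-\sum_Iw_ix_i+\sum_J(\omega_i-w_i)x_i$$

gives $\Omega\|p_J\|\lesssim Wr$. Hence $W_J\lesssim\gamma W$.

Let $o=p_I$, and let $\ell$ join $p_I$ to $p_J$. Take $z_i=\xi_ir^{q-2}$ on $I$ and $z_i=\omega_i$ on $J$. Then $\sum_iz_i(x_i-o)=\Omega(p_J-p_I)$ and $E\lesssim(\gamma^2W_I+W_J)r^2$. This proves (13).

*Case (B).* Let $f_I$ and $f_J$ be the two parts of the sum (1). We have $\langle\nabla f_I(M),M\rangle\ge W_Ir(r-a)$. By convexity,

$$\langle\nabla f_J(M),M\rangle\ge\langle\nabla f_J(0),M\rangle\ge-\Omega\|p_J\|r.$$

Since $\nabla f(M)=0$, it follows that $W_I\lesssim\gamma W$.

Let $o=p_J$. Then $\sigma>0$, since $a=0$ and $p_J=0$ would give $g_k=0$ and so $r=0$.

Set $\mu=\sigma/\sqrt\gamma\le\sqrt\gamma\,r$. Since $a\le\mu\le b$, the point $T_\mu(0)$ is a convex combination of $p_I$ and $p_J$. Thus $\|T_\mu(0)\|\le\sigma=\sqrt\gamma\,\mu$. Lemma 4 gives $\|M_\mu-M\|\le2\sqrt\gamma\,r$, and in particular $\|M_\mu\|\ge\mu$. By Lemma 5 with $y=0$ and $\tau=\sqrt\gamma$, one of the computed vectors $v\in\{u_1,u_2\}$ satisfies

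$$\|v-M/r\|\lesssim\gamma^{1/4}.$$

Let $\ell$ pass through $o$ in the direction

$$V=\sum_J\omega_i\frac{\langle x_i,v\rangle}{\|x_i\|^2}(x_i-p_J),$$

or in any direction if $V=0$. Take $z_i=0$ on $I$, and on $J$ take

$$z_i=\omega_i\Big(1+(2-q)\frac{r\langle x_i,v\rangle}{\|x_i\|^2}\Big).$$

Then $\sum_iz_i(x_i-o)=(2-q)rV$. By (12), $|w_i-z_i|\lesssim\gamma^{1/4}w_ir/r_i$ on $J$. Hence $E\lesssim(W_I+\sqrt\gamma\,W_J)r^2$, which proves (13).

**Step 2: the minimum on $\ell$ is near $M$.** Let $P$ be the orthogonal projection onto the directions perpendicular to $\ell$. Put $h_i=h_i(\ell)$ and $K=\sum_iw_ih_i^2/r_i^2>0$. By (13),

$$W\,P(M-o)=\sum_i(w_i-z_i)P(x_i-o).$$

Let $\bar y$ be the point of $\ell$ nearest to $M$. Cauchy–Schwarz gives $W\|\bar y-M\|\le\sqrt{EK}$, so

$$W\|\bar y-M\|^2\lesssim\sqrt\gamma\,Kr^2.$$

Since $h_i\le\|x_i-o\|\lesssim r_i$, we have $K\lesssim W$. Together with (6), this yields

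$$\|\bar y-M\|\lesssim\gamma^{1/4}r,\qquad f(\bar y)-f(M)\lesssim\sqrt\gamma\,Kr^2.$$

Fix $\gamma$ so small that these quantities are less than $r/12$ and $Kr^2/256$, respectively.

On $\ell\cap B(M,r/2)$, the distance to $x_i$ lies in $(0,2r_i]$. By (7), the second derivative of $f|_\ell$ there is at least $K/8$.

Let $\hat y$ minimize $f$ on $\ell$. If $\|\hat y-\bar y\|\ge r/4$, then moving a distance $r/4$ from $\bar y$ towards $\hat y$ lowers $f$ by at least $\frac12\cdot\frac K8(r/4)^2=Kr^2/256$. This would give a value below $f(M)$. Therefore $\|\hat y-M\|\le r/3$, and

$$\hat t:=\|\hat y-o\|\in[r/2,2r].$$

**Step 3: estimating $\hat t$.** For one of the two unit directions $e$ of $\ell$, we have $\hat y=o+\hat te$. Put $\varphi(t)=f(o+te)$, $r_i(t)=\|o+te-x_i\|$ and $\beta=q-1$. Then $\hat t\in(4\sigma,b/4)$ and $\varphi'(\hat t)=0$.

For positive $t\in[4\sigma,b/4]$, we have $|r_i(t)-t|\le2\sigma\le t/2$ on $I$, and $r_i(t)\asymp\|x_i\|$ on $J$. Hence

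$$\varphi''(t)=\sum_i\xi_i\big(\beta r_i(t)^{q-2}+(2-q)h_i^2r_i(t)^{q-4}\big)\asymp A_1t^{q-2}+A_2t^{q-4}+A_3, \tag{14}$$

where the computable coefficients are

$$A_1=\beta\Xi,\qquad A_2=(2-q)\sum_I\xi_ih_i^2,\qquad A_3=\sum_J\omega_i\Big(\beta+(2-q)\frac{h_i^2}{\|x_i\|^2}\Big).$$

Cut $[4\sigma,b/4]$ at those of the crossing points

$$(A_2/A_1)^{1/2},\qquad(A_1/A_3)^{1/(2-q)},\qquad(A_2/A_3)^{1/(4-q)}$$

that are defined and lie inside it. On each resulting piece $[t_-,t_+]$, one monomial in (14) is largest throughout. For each piece, add to the list

$$c_1=\Big(t_-^\beta+\frac{|\varphi'(t_-)|}{\Xi}\Big)^{1/\beta},\qquad c_2=\Big(t_+^{q-3}+\frac{|\varphi'(t_+)|}{A_2}\Big)^{1/(q-3)},\qquad c_3=t_-+\frac{|\varphi'(t_-)|}{A_3}.$$

If $t_-=0$, use the right derivative. In that case $\sigma=0$ and $A_2=0$.

Consider a piece containing $\hat t$.

*If the third monomial is largest*, integrating (14) gives $|\varphi'(t_-)|\asymp A_3(\hat t-t_-)$. Hence $c_3\asymp\hat t$.

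*If the second is largest*, then $|\varphi'(t_+)|\asymp A_2(\hat t^{\,q-3}-t_+^{q-3})$, because $1\le3-q\le2$. Hence $c_2\asymp\hat t$.

*If the first is largest*, then $\beta>0$. A finer estimate keeps the constants independent of $\beta$. The terms $\beta\sum_I\xi_ir_i(t)^{q-2}$ lie between $\beta\Xi(t+2\sigma)^{\beta-1}$ and $\beta\Xi(t-2\sigma)^{\beta-1}$. We have $2\sigma\le t_-/2$, $(3/2)^\beta\le1+\beta/2$ and $2^{-\beta}\ge1-\beta$. The integral of these terms over $[t_-,\hat t]$ therefore lies between

$$\Xi\big(\hat t^\beta-(1+\beta/2)t_-^\beta\big)\qquad\text{and}\qquad\Xi\big(\hat t^\beta-(1-\beta)t_-^\beta\big).$$

The other terms of $\varphi''$ are nonnegative, and their integral is

$$\lesssim A_2t_-^{q-3}+A_3\hat t\le A_1(t_-^\beta+\hat t^\beta)\le2\beta\Xi\hat t^\beta,$$

where the term with $A_2$ is omitted if $t_-=0$. So, for an absolute constant $C$,

$$1-\beta/2\le(c_1/\hat t)^\beta\le1+C\beta.$$

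This implies $1/2\le c_1/\hat t\le\exp(C)$.

In all cases the list contains a number within an absolute factor of $r$. Each of the boundedly many alternatives costs $O(md)$ operations. ∎

### B.7 Proof of Theorem 9

Let $H=\nabla^2f(M)$, and let $\lambda>0$ be its least eigenvalue, with unit eigenvector $v_0$. Define

$$\|v\|_H=(v^\top Hv)^{1/2},\qquad\|v\|_*=\|v\|_H/\sqrt\lambda\ \ge\|v\|.$$

With $\mu=0$, write $r_i=\|M-x_i\|$, $n_i=(x_i-M)/r_i$, $w_i=w_i(M)$ and $W=W(M)$. Note that $H\preceq W\,\mathrm{Id}$.

**The Weiszfeld step.** Since $\sum_iw_i(x_i-M)=0$,

$$T_0(y)-M=\sum_ic_in_i,\qquad c_i=\frac{(w_i(y)-w_i)r_i}{W(y)}.$$

By (5) and $W(y)\ge2W/3$, we have $|c_i|\le3\|y-M\|w_i/W$. The component of $T_0(y)-M$ along $v_0$ thus has length at most $3\|y-M\|$.

By (7), $\sum_iw_i\sin^2\angle(n_i,v_0)\le\lambda$. Cauchy–Schwarz then bounds the length of the orthogonal component by $3\|y-M\|\sqrt{\lambda/W}$. Therefore

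$$\|T_0(y)-M\|_*\le\sqrt{18}\,\|y-M\|\le\rho/100. \tag{15}$$

**Stability of the Hessian.** We show that if $\|z\|_*=\theta\rho$ with $\theta\le1/100$, then

$$(1-8\theta)H\preceq\nabla^2f(M+z)\preceq(1+8\theta)H. \tag{16}$$

Let $\|u\wedge v\|$ denote the area of the parallelogram spanned by $u$ and $v$. With $r_i'=\|M+z-x_i\|$,

$$v^\top\nabla^2f(M+z)v=\sum_i\xi_i\Big((q-1)(r_i')^{q-2}\|v\|^2+(2-q)(r_i')^{q-4}\|(M+z-x_i)\wedge v\|^2\Big).$$

Let $Q$ be the same sum with the powers of $r_i'$ replaced by those of $r_i$. Since $|r_i'/r_i-1|\le\theta$, the displayed quantity lies between $(1+\theta)^{-3}Q$ and $(1-\theta)^{-3}Q$.

The triangle inequality for sines of angles between lines gives

$$\|z\wedge v\|\le\|z\|\,\|n_i\wedge v\|+\|v\|\,\|n_i\wedge z\|.$$

Also $(2-q)\sum_iw_i\|n_i\wedge u\|^2\le\|u\|_H^2$ for every $u$. Two applications of Minkowski's inequality now give

$$\big|\sqrt Q-\|v\|_H\big|\le\Big((2-q)\sum_i\frac{w_i}{r_i^2}\|z\wedge v\|^2\Big)^{1/2}\le\frac{\|z\|\|v\|_H+\|v\|\|z\|_H}{\rho}\le2\theta\|v\|_H.$$

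For $\theta\le1/100$, we have $(1-2\theta)^2(1+\theta)^{-3}\ge1-8\theta$ and $(1+2\theta)^2(1-\theta)^{-3}\le1+8\theta$. This proves (16).

**The Newton steps.** Put $H_z=\nabla^2f(M+z)$ and $\bar H=\int_0^1\nabla^2f(M+tz)\,dt$. The error after an exact Newton step from $M+z$ is $H_z^{-1}(H_z-\bar H)z$. By (16), its $*$-norm is at most

$$\frac{12\theta}{1-8\theta}\,\theta\rho\le14\theta^2\rho.$$

A relative error $\eta$ in the $H_z$-norm of the step adds at most

$$\eta\sqrt{1.08/0.92}\,(\theta+14\theta^2)\rho\le2\eta\theta\rho.$$

If $\theta,\eta\le\varepsilon_n$, the new error has $*$-norm at most $16\varepsilon_n^2\rho\le\varepsilon_{n+1}\rho$. Since $\varepsilon_0=1/100$, the induction starts from (15). ∎

### B.8 Proofs of Theorem 1 and Corollary 2

**Theorem 1.** If $\rho=0$, Lemma 7 gives $x_k=M$, and Step 1 of Algorithm 1 returns it. Otherwise $0<r\le m^4\rho$.

Since $M$ lies in the convex hull of the data, $r\le\max_i\|x_i-x_k\|$. The binary search in Step 2 is therefore valid, and it uses $O(\log m)$ probes. If Step 3 is reached, Lemma 8 ensures that one of its $O(1)$ radii lies in $[r,2r]$. So a hit occurs.

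After Step 4, $\|y-M\|\le R\le r$. By Theorem 6, Step 5 never receives FAR and preserves $\|y-M\|\le R$. It stops at the latest when $R\le\rho/502$, which takes $O(\log m)$ rounds.

When it stops, $\rho\ge\min_i\|y-x_i\|-R\ge500R$, so Theorem 9 applies. The total cost is $O(md\log m)$. ∎

**Corollary 2.** We may assume $\rho>0$. By Theorem 9, $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps suffice. We compute them by conjugate gradients, using the classical polynomial argument for superlinear convergence (see Winther [1980]).

Each Hessian has the form $W(y)(\mathrm{Id}-A)$, where $A$ is positive semidefinite, has rank at most $\min(m,d)$, and has trace $2-q\le1$. Multiplication by the Hessian costs $O(md)$. Conjugate gradients solves the system exactly in at most $\min(m,d)+1$ iterations. This gives the first term in the minimum.

For the second term, let $1>\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $A$, padded with zeros. After $2l$ iterations from zero, the relative error in the Hessian norm is at most $\max_i|p(\alpha_i)|$, for any polynomial $p$ of degree at most $2l$ with $p(1)=1$. Choose

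$$p(\alpha)=\alpha^l\prod_{j=1}^l\frac{\alpha-\alpha_j}{1-\alpha_j}.$$

It vanishes at $\alpha_1,\dots,\alpha_l$. For $i>l$, the trace bound gives $\alpha_i\le1-\alpha_1$ and $\alpha_i\le1/l$. It also gives $\alpha_j\le1/2$ for $j\ge2$. Hence

$$|p(\alpha_i)|\le\alpha_i^{\,l-1}\le l^{-(l-1)}.$$

Relative error $\varepsilon_n$ thus takes $O(2^n/(n+1))$ iterations. The sum over all Newton steps is $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

Finally, (6) at $M$ gives

$$f(y)-f(M)\le\tfrac12\varepsilon^2\rho^2W(M)\le\tfrac q2\varepsilon^2f(M)\le\varepsilon^2f(M).\qquad∎$$

### B.9 Proof of Theorem 10

**Part 1.** Bajaj [1988] exhibits five rational points in the plane, with unit weights, whose geometric median has an algebraic coordinate $\alpha$ that is not expressible by radicals over $\mathbb Q$.

We use standard properties of the absolute logarithmic height [Bombieri and Gubler, 2006, Section 1.5]. An arithmetic operation on algebraic numbers $u,v$ produces height at most $\mathrm{ht}(u)+\mathrm{ht}(v)+\log2$. Taking a root does not increase height. Every nonzero algebraic number $\zeta$ satisfies Liouville's inequality $|\zeta|\ge\exp(-\deg(\zeta)\,\mathrm{ht}(\zeta))$.

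Suppose that roots have order at most $k_0\ge2$. A number $u$ computed in $n$ operations has degree at most $k_0^n$ and height $O(2^n)$. It is expressible by radicals, so $u\ne\alpha$. Hence

$$|u-\alpha|\ge\exp\big(-C(2k_0)^n\big),$$

where $C$ depends only on the instance and the algorithm's constants. Reaching error $\varepsilon\rho$ requires $n=\Omega(\log\log(1/\varepsilon))$.

**Part 2.** In (3), symmetry gives $M=(t,0)$, where $t>0$ solves

$$\frac t{\sqrt{t^2+s^2}}=\frac53\cdot\frac{3-t}{\sqrt{(3-t)^2+16}}.$$

The right side is strictly decreasing in $t$ and equals $1-\frac{16}{75}t+O(t^2)$ near zero. As $s\to0$, the equation forces $t\to0$, and then $s/t\to0$. Therefore $s^2/(2t^2)\sim16t/75$, and

$$\rho\sim t\sim(75/32)^{1/3}s^{2/3}.$$

Consider an algorithm limited to $n$ arithmetic operations, comparisons and square roots. By induction on the operations, it follows one fixed branch for all sufficiently small $s>0$. On that branch, every computed number is a convergent Laurent series in $s^{1/2^n}$ with finitely many negative powers.

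The first output coordinate is therefore zero, or asymptotic to $cs^\nu$ with $c\ne0$ and $\nu$ a dyadic rational. To lie within $\rho/2$ of $t$, it would have to be of order $s^{2/3}$. This is impossible because $2/3$ is not dyadic. ∎
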